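# Minty points and vectorial exceptional families: a sharp continuity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal Z$ be ordered by a pointed closed convex cone $C$ with nonempty interior, and let $k\ge1$. We study $C$-pseudomonotone multivalued mappings that have compact convex values and are upper semicontinuous on simplices of dimension at most $k$. If $\dim\mathcal Z\ge k+2$, we construct such a mapping, on any closed convex cone of dimension at least $k+2$, whose vector complementarity problem has a ray of Minty points but no solution. The bound on $\dim \mathcal Z$ is exact: if $\dim\mathcal Z\le k+1$ and the domain has an inner point, then every Minty point is a limit of solutions. For finite-dimensional semialgebraic data, an Euler characteristic count shows that problems on compact convex sets are solvable already for $k=1$, with any number of criteria. We deduce corrected forms of a theorem of Chiang on exceptional families of elements, which is false as stated.

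**Keywords** Vector complementarity problems · Exceptional families of elements · Minty points · Hemicontinuity · Euler characteristic

**Mathematics Subject Classification** 49J40 · 90C33 · 14P10

## 1 Introduction

All vector spaces in this paper are real. The letter $X$ denotes a normed space, and $\mathcal Z$ a nonzero Hausdorff topological vector space ordered by a pointed closed convex cone $C$. We assume that $C$ has an interior point, and fix $e\in\operatorname{int}C$. The space $L(X,\mathcal Z)$ of continuous linear mappings carries the topology of simple (pointwise) convergence. Multivalued mappings have nonempty values, and $\mathcal G_T$ is the graph of $T$.

Let $T$ be a multivalued mapping from a nonempty convex set $\Omega\subset X$ into $L(X,\mathcal Z)$. A *solution* of the problem GVVI$(T,\Omega)$ is a pair $(x,y)\in\mathcal G_T$ with $y$ in

$$\Omega^*(C,x)=\{y\in L(X,\mathcal Z):\langle y,u-x\rangle\notin-\operatorname{int}C\text{ for all }u\in\Omega\}.$$

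If $\Omega$ is a closed convex cone $\mathbb K$, this is the complementarity problem MVCP$(T,\mathbb K)$. A *Minty point* is a point $\widehat x\in\Omega$ such that

$$\langle w,u-\widehat x\rangle\notin-\operatorname{int}C\quad\text{for all }(u,w)\in\mathcal G_T.$$

The mapping $T$ is *$C$-pseudomonotone* if, for all $(x,y),(u,w)\in\mathcal G_T$,

$$\langle y,u-x\rangle\in\operatorname{int}C\ \Longrightarrow\ \langle w,u-x\rangle\in\operatorname{int}C.\tag{1}$$

This is the contrapositive of the definition in [3]. For an integer $k\ge1$, we call $T$ *$k$-continuous* if its restriction to the convex hull of any $k+1$ points of $\Omega$ is upper semicontinuous. Thus $1$-continuity is hemicontinuity. As in [3], $T$ is *regularly hemicontinuous* if, for all $x,u\in\Omega$, every choice of $w_t\in T(x+t(u-x))$, $0<t<1$, has a cluster point in $T(x)$ as $t\to0$. Hemicontinuous mappings with compact values have this property [3, Theorem 4.2].

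Let $\mathbb B_r$ be the closed ball of radius $r$ about $0$, and put $\mathbb K_r=\mathbb K\cap\mathbb B_r$. Extending the scalar theory of Bianchi, Hadjisavvas and Schaible [1], Chiang [3] calls $\{x_r:r>0\}\subset\mathbb K\setminus\{0\}$ a *$C$-exceptional family of elements* ($C$-EFE) if $\|x_r\|\to\infty$ as $r\to\infty$, and there are $y_r\in T(x_r)$ and nonzero $\widehat y_r\in-\mathbb B^*_{\|x_r\|}(C,x_r)$ with

$$\langle\widehat y_r+y_r,x_r\rangle=0,\qquad\langle\widehat y_r+y_r,u\rangle\in C\quad\text{for all }u\in\mathbb K.$$

The mapping $T$ is *$C$-EFE acceptable* if MVCP$(T,\mathbb K)$ has a solution or a $C$-EFE exists. We use two results of that paper.

**(A)** If $X$ is a Banach space and GVVI$(T,\mathbb K_r)$ is solvable for every $r>0$, then $T$ is $C$-EFE acceptable [3, Theorem 3.1].

**(B)** If $\Omega$ is weakly compact and $T$ is $C$-pseudomonotone with values consisting of completely continuous operators, then a Minty point exists [3, Lemma 4.1]. Complete continuity is automatic when $\dim\mathcal Z<\infty$.

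The link between (B) and (A) in [3] is its Theorem 4.4. This asserts that a regularly hemicontinuous mapping with compact values on a closed convex set has a solution whenever it has a Minty point. In the proof, however, the operator $y$ depends on the test point $u$. The argument therefore gives only a solution in the weaker sense used in [5].

For scalar problems with convex values, the minimax theorem removes this dependence. For vector problems, an operator independent of $u$ has been obtained by Konnov and Yao [10] when a fixed scalarization of $T$ is pseudomonotone, and by Lin [11] under hypotheses that allow the use of Ferro's minimax theorem. We make neither assumption.

Our main result determines the order of continuity at which a Minty point guarantees a solution. Consider the $C$-pseudomonotone, $k$-continuous mappings with compact convex values on a closed convex cone of dimension at least $k+2$. Assume that the cone has an inner point, as it does in every separable Banach space. Then

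> *every such mapping with a Minty point has a solution if and only if $\dim\mathcal Z\le k+1$.*

In particular, hemicontinuity suffices for two criteria and fails for three, whatever the ordering cone.

Section 2 contains two preliminary lemmas. In Sect. 3 we construct the mappings without solutions, and also show that Theorems 4.3 and 4.5 of [3] fail for nonconvex values. Section 4 proves the matching positive result. In Sect. 5 we show that, for semialgebraic data, the threshold disappears on compact sets, so that $C$-EFE acceptability holds for any finite number of criteria.

## 2 Inner points and scalarization

A point $z\in\Omega$ is an *inner point* [8], or quasi relative interior point [2], if the closed cone generated by $\Omega-z$ is a linear subspace. Write $\Omega^\circ$ for the set of inner points. We need the following standard facts; see [2]. If $z\in\Omega^\circ$, $u\in\Omega$ and $0<t\le1$, then $(1-t)u+tz\in\Omega^\circ$. In finite dimensions, $\Omega^\circ$ is the relative interior. The set $\Omega^\circ$ is nonempty if $\Omega$ has an interior point, or if $\Omega$ is closed and $X$ is a separable Banach space.

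When $\dim\mathcal Z=m<\infty$, put

$$\Phi=\{\varphi\in\mathcal Z^*:\varphi\ge0\text{ on }C,\ \varphi(e)=1\}.$$

This is a compact convex set of dimension $m-1$. A vector $v$ lies in $C$ if and only if $\varphi(v)\ge0$ for all $\varphi\in\Phi$, and in $\operatorname{int}C$ if and only if all these inequalities are strict. For $x\in\Omega$ and $\varphi\in\Phi$, define the convex set

$$N_\varphi(x)=\{z\in\Omega^\circ:\varphi(\langle y,z-x\rangle)<0\text{ for all }y\in T(x)\}.$$

**Lemma 2.1** *Assume that $\dim\mathcal Z<\infty$, that $\Omega^\circ\ne\emptyset$, and that $T(x)$ is compact, convex and disjoint from $\Omega^*(C,x)$. Then the sets $\{\varphi\in\Phi:z\in N_\varphi(x)\}$, $z\in\Omega^\circ$, form a cover of $\Phi$ by relatively open convex sets.*

*Proof* Convexity is clear, and openness follows from the compactness of $T(x)$. Fix $\varphi\in\Phi$. By compactness there are $u_1,\dots,u_p\in\Omega$ such that each $y\in T(x)$ satisfies $\varphi(\langle y,u_i-x\rangle)<0$ for some $i$. The compact convex set

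$$\{(\varphi(\langle y,u_i-x\rangle))_{i=1}^p:y\in T(x)\}$$

therefore misses $\mathbb R^p_+$. Strict separation gives a convex combination $u$ of the $u_i$ with $\max_{y\in T(x)}\varphi(\langle y,u-x\rangle)<0$. Moving $u$ slightly towards an inner point gives an element of $N_\varphi(x)$. □

The next lemma extends (1) to the boundary of $C$ at pairs that are not solutions.

**Lemma 2.2** *Let $T$ be $C$-pseudomonotone and regularly hemicontinuous, and suppose that $(x,y)\in\mathcal G_T$ is not a solution of GVVI$(T,\Omega)$. If $z\in\Omega^\circ$ and $\langle y,z-x\rangle\in C$, then $\langle w,z-x\rangle\in C$ for some $w\in T(z)$.*

*Proof* There is $u\in\Omega$ with $\langle y,x-u\rangle\in\operatorname{int}C$. The closed cone generated by $\Omega-z$ is a subspace, so it contains $x-u$. Hence some $v\in\Omega$ satisfies $\langle y,v-z\rangle\in\operatorname{int}C$.

For $0<t<1$, put $z_t=z+t(v-z)$ and choose $w_t\in T(z_t)$. Since $\langle y,z_t-x\rangle\in\operatorname{int}C$, condition (1) gives

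$$\langle w_t,z-x\rangle+t\langle w_t,v-z\rangle\in\operatorname{int}C.$$

Any cluster point $w\in T(z)$ of $w_t$ as $t\to0$ has the required property. □

## 3 Mappings without solutions

The dimension of a cone means the dimension of its linear span. Both dimensions in the following theorem may be infinite.

**Theorem 3.1** *Let $k\ge1$, let $\dim\mathcal Z\ge k+2$, and let $\mathbb K\subset X$ be a closed convex cone of dimension at least $k+2$. There is a multivalued mapping $T$ from $\mathbb K$ into $L(X,\mathcal Z)$ such that*

(i) *$T$ is $C$-pseudomonotone and $k$-continuous, and its values are compact convex sets of operators of finite rank;*

(ii) *all points of some ray in $\mathbb K$ are Minty points;*

(iii) *for every $(x,y)\in\mathcal G_T$ there is $d\in\mathbb K$ with $\langle y,d\rangle\in-\operatorname{int}C$.*

*In particular, MVCP$(T,\mathbb K)$ has no solution. If $X$ and $\mathcal Z$ are finite-dimensional and $\mathbb K$ and $C$ are semialgebraic, then $\mathcal G_T$ is semialgebraic.*

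Property (iii) says that no value of $T$ even meets the dual cone $\mathbb K^*(C,0)$. The construction starts with a problem in two criteria and uses the remaining $k$ dimensions of $\mathcal Z$ to make its values convex without creating a solution.

Two lemmas are needed. The first hides a discontinuity near a curve that every hyperplane avoids, a device that goes back to Genocchi and Peano; see [4]. In $\mathbb R^n$, write $|\cdot|$ for the Euclidean norm, $\mathbf 1=(1,\dots,1)$ and $\sigma(\xi)=\mathbf 1\cdot\xi$.

**Lemma 3.2** *For $n\ge2$ there are a convex function $f:\mathbb R^n\to\mathbb R$ and a compact star-shaped set $D\subset\partial f(0)$, both semialgebraic, such that*

(i) *$f(0)=0$, and $f$ is positive and continuously differentiable on $\mathbb R^n\setminus\{0\}$;*

(ii) *$D\cap\mathbb R\mathbf 1=\{-\mathbf 1\}$;*

(iii) *for every hyperplane $H$ through $0$, we have $\operatorname{dist}(\nabla f(\xi),D)\to0$ as $\xi\to0$ in $H\setminus\{0\}$.*

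*Proof* Consider the convex functions

$$f_0(\xi)=-\sigma(\xi),\qquad f_1(\xi)=\xi_1,\qquad f_i(\xi)=\xi_i+\xi_1^{2i-2}\quad(2\le i\le n).$$

Let $\Delta$ be the simplex of probability vectors $\lambda=(\lambda_0,\dots,\lambda_n)$, and define

$$f(\xi)=\max_{\lambda\in\Delta}\Big\{\sum_{i=0}^n\lambda_if_i(\xi)+(1-|\lambda|^2)|\xi|^{2n}\Big\},$$

$$a(\lambda)=(\lambda_1-\lambda_0,\dots,\lambda_n-\lambda_0),\qquad D=\{a(\lambda):\lambda\in\Delta,\ \lambda_1\cdots\lambda_n=0\}.$$

Then $f$ is convex, $f(0)=0$, and $f(\xi)\ge\max\{-\sigma(\xi),\xi_1,\dots,\xi_n\}>0$ for $\xi\ne0$. Also $f(\xi)\ge a(\lambda)\cdot\xi$ for all $\lambda$, so $D\subset\partial f(0)$.

The set $D$ is star-shaped about $-\mathbf 1=a(1,0,\dots,0)$. If $a(\lambda)\in\mathbb R\mathbf 1$ and $\lambda_1\cdots\lambda_n=0$, then $\lambda_1=\dots=\lambda_n=0$. This proves (ii).

For $\xi\ne0$, the expression in braces is strictly concave in $\lambda$. Its maximizer $\lambda(\xi)$ is thus unique and continuous. By the formula for the subdifferential of a maximum, $f$ is continuously differentiable off $0$, and

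$$\nabla f(\xi)=a(\lambda(\xi))+O(|\xi|)\quad\text{as }\xi\to0.$$

For (iii), it suffices to exclude a sequence of nonzero points $\xi\to0$ in $H$ at which $\lambda_1(\xi),\dots,\lambda_n(\xi)$ are all positive. At such points, optimality gives $f_i(\xi)-f_1(\xi)=2(\lambda_i-\lambda_1)|\xi|^{2n}$. Hence

$$\xi_i=\xi_1-\xi_1^{2i-2}+O(|\xi|^{2n})\qquad(2\le i\le n).$$

It follows that $|\xi|=O(|\xi_1|)$, and in particular $\xi_1\ne0$ eventually. If $c\ne0$ is normal to $H$, we obtain

$$0=c\cdot\xi=\sigma(c)\xi_1-\sum_{i=2}^nc_i\xi_1^{2i-2}+O(\xi_1^{2n}).$$

The displayed powers of $\xi_1$ are distinct, so $\sigma(c)=c_2=\dots=c_n=0$. This contradicts $c\ne0$. □

Convexity also gives

$$\nabla f(\xi)\cdot\xi\ge f(\xi)>0\qquad(\xi\ne0).\tag{2}$$

**Lemma 3.3** *If $\dim\mathcal Z=k+2$, there are linear coordinates $(t,u,s)\in\mathbb R\times\mathbb R^k\times\mathbb R$ on $\mathcal Z$ in which*

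$$\operatorname{int}C=\{(t,u,s):t>0,\ s>t\,q(u/t)\},$$

*where $q:\mathbb R^k\to[0,\infty)$ is convex, $q(0)=0$, and $q(u)\to\infty$ as $|u|\to\infty$.*

*Proof* Almost every boundary point of $C$ has a unique supporting hyperplane. Choose such a point $p\ne0$, and a nonzero functional $t\ge0$ on $C$ with $t(p)=0$. Every functional that is positive on the open convex cone $\operatorname{int}C+\mathbb Rp$ supports $C$ at $p$. By separation, this cone therefore equals $\{t>0\}$.

Since $C$ is pointed, there is a functional $s$ with $s(p)=1$ that dominates a positive multiple of a norm on $C$. Complete $t,s$ to coordinates in which $p=(0,0,1)$, and put

$$q(u)=\min\{s:(1,u,s)\in C\}.$$

Then $q$ is finite and convex, it tends to infinity with $|u|$, and it describes $\operatorname{int}C$ as stated. Finally, choose a minimizer $u_0$ of $q$ and replace the coordinates $u,s$ by $u-tu_0$ and $s-tq(u_0)$. □

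*Proof of Theorem 3.1* If $\mathcal Z_0$ is a subspace containing $e$, the interior of $C\cap\mathcal Z_0$ in $\mathcal Z_0$ is $\mathcal Z_0\cap\operatorname{int}C$. We may therefore assume that $\dim\mathcal Z=k+2$, and use the coordinates of Lemma 3.3.

Apply Lemma 3.2 with $n=k+1$, and choose a linear mapping $\pi:\mathbb R^n\to\mathbb R^k$ with kernel $\mathbb R\mathbf 1$. The compact set $\{a\in D:\sigma(a)\ge0\}$ misses this kernel. After multiplying $\pi$ by a large constant, we have

$$q(\pi a)>\sigma(a)/n\qquad\text{for all }a\in D.\tag{3}$$

We first work in $V=\mathbb R^n\times\mathbb R$, writing points as $x=(\xi,\tau)$ and directions as $d=(\eta,\theta)$. Define $b_x\in V^*$ by

$$b_x(d)=-\sigma(\eta)+\max\{\sigma(\xi),0\}\,\theta.$$

For $a\in\mathbb R^n$ and $b\in V^*$, define $Y(a,b)\in L(V,\mathcal Z)$ by

$$\langle Y(a,b),d\rangle=b(d)\,\big(1,\pi a,q(\pi a)\big)+(a\cdot\eta)\,(0,0,1).$$

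Lemma 3.3 shows that

$$\langle Y(a,b),d\rangle\in\operatorname{int}C\iff b(d)>0\ \text{ and }\ a\cdot\eta>0.\tag{4}$$

Let $\Lambda=\{0\}\times\mathbb R$, and set

$$S(x)=\begin{cases}\{Y(\nabla f(\xi),b_x)\},&x\notin\Lambda,\\ \operatorname{co}\{Y(a,b_0):a\in D\},&x\in\Lambda.\end{cases}$$

These values are compact and convex. Note that $b_x=b_0$ whenever $\sigma(\xi)\le0$, and in particular on $\Lambda$.

*Step 1. The values on $\Lambda$.* Let $y=\sum_j\mu_jY(a_j,b_0)$ be a convex combination with $a_j\in D$. Put

$$\bar a=\sum_j\mu_ja_j,\qquad\bar q=\sum_j\mu_jq(\pi a_j),\qquad a=\bar a-\big(\bar q-q(\pi\bar a)\big)\mathbf 1.$$

Since $\pi a=\pi\bar a$ and $b_0(d)=-\mathbf 1\cdot\eta$, substitution gives $y=Y(a,b_0)$. If $a=c\mathbf 1$, then $\pi\bar a=0$, and (3) yields $c=\sigma(\bar a)/n-\bar q<0$. Thus every element of a value of $S$ on $\Lambda$ has the form

$$Y(a,b_0)\quad\text{with}\quad a\notin\{c\mathbf 1:c\ge0\}.\tag{5}$$

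*Step 2. Pseudomonotonicity and Minty points.* Suppose that $y\in S(x)$ and $\langle y,d\rangle\in\operatorname{int}C$. We claim that $x+d\notin\Lambda$, and that the single element $w$ of $S(x+d)$ satisfies $\langle w,d\rangle\in\operatorname{int}C$.

If $\xi\ne0$, then $\nabla f(\xi)\cdot\eta>0$ by (4). Convexity gives $f(\xi+\eta)>f(\xi)>0$, so $\xi+\eta\neq0$, and $\nabla f(\xi+\eta)\cdot\eta>0$. If $\xi=0$, then $\eta\ne0$ by (4) and (5), and the same conclusions follow from (2).

It remains to deduce $b_{x+d}(d)>0$ from $b_x(d)>0$. If $\sigma(\eta)\theta\ge0$, then $b_{x+d}(d)\ge b_x(d)$. If $\sigma(\eta)<0<\theta$, then $b_{x+d}(d)\ge-\sigma(\eta)>0$. The case $\theta<0<\sigma(\eta)$ is incompatible with $b_x(d)>0$. The claim now follows from (4).

Hence $S$ satisfies (1). The claim also shows that $\langle y,\widehat x-x\rangle\notin\operatorname{int}C$ whenever $\widehat x\in\Lambda$ and $y\in S(x)$. So every point of $\Lambda$ is a Minty point of $S$.

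*Step 3. Continuity.* The mapping $S$ is single-valued and continuous off $\Lambda$, and constant on $\Lambda$. Let $Q$ be the convex hull of $k+1$ points, and let $x_j=(\xi^j,\tau^j)\in Q\setminus\Lambda$ converge to $x\in\Lambda$. The projection of $Q$ to $\mathbb R^n$ contains $0$ and has dimension at most $n-1$, so it lies in a hyperplane through $0$.

By Lemma 3.2, $\operatorname{dist}(\nabla f(\xi^j),D)\to0$. Also $b_{x_j}\to b_0$, and $Y$ is continuous. Therefore $\operatorname{dist}(S(x_j),S(x))\to0$, and $S$ is $k$-continuous.

*Step 4. Descent directions.* Let $y=Y(a,b_x)\in S(x)$. We show that there is $\eta$ such that

$$\langle y,(\eta,\theta)\rangle\in-\operatorname{int}C\quad\text{for all sufficiently negative }\theta.\tag{6}$$

If $\sigma(\xi)>0$, then $a=\nabla f(\xi)\ne0$, and $\eta=-a$ works by (4). If $\sigma(\xi)\le0$, then $a$ is not a nonnegative multiple of $\mathbf 1$. This follows from (2) when $\xi\ne0$, and from (5) when $\xi=0$. Hence there is $\eta$ with $a\cdot\eta<0<\sigma(\eta)$, and (6) holds for every $\theta$.

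*Step 5. Transfer to $\mathbb K$.* Choose linearly independent $v_1,\dots,v_{k+2}\in\mathbb K$. By the Hahn–Banach theorem, there is a continuous linear mapping $P:X\to V$ that takes them to a basis of $V$ with sum $(0,-1)$. Define

$$T(x)=\{y\circ P:y\in S(Px)\}.$$

Steps 2 and 3 give (i), and they give (ii) for the ray through $v_1+\dots+v_{k+2}$. Since $(0,-1)$ is interior to the cone $P(\mathbb K)$, the vector $(\eta,\theta)$ in (6) lies in $P(\mathbb K)$ for sufficiently negative $\theta$. This proves (iii), and the test point $u=x+d$ shows that no pair is a solution. For semialgebraic $\mathbb K$ and $C$, every step of the construction is semialgebraic. □

Lemma 3.2 also shows why the positive results below require convex values.

**Example 3.4** Let $k\ge1$ and $\mathcal Z$ be arbitrary, and take $\mathbb K=X=\mathbb R^{k+1}$. For $a\in X$, let $y_a$ be the operator $\eta\mapsto(a\cdot\eta)e$. Put

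$$T(\xi)=\{y_{\nabla f(\xi)}\}\quad(\xi\ne0),\qquad T(0)=\{y_a:a\in D\}.$$

This mapping is $k$-continuous and has compact star-shaped values. It is $C$-pseudomonotone because $\partial f$ is monotone. By (2), and since $0\notin D$, there is no solution on $\mathbb K$ or on any $\mathbb K_r$.

There is no $C$-EFE either. Testing $-\widehat y_r\in\mathbb B^*_{\|x_r\|}(C,x_r)$ at $u=0$ would give $\langle y_r,x_r\rangle=-\langle\widehat y_r,x_r\rangle\notin\operatorname{int}C$, contrary to (2). Thus Theorems 4.3 and 4.5 of [3] are false as stated.

## 4 Solutions near a Minty point

The bound on $\dim\mathcal Z$ in Theorem 3.1 cannot be lowered.

**Theorem 4.1** *Let $k\ge1$ and $\dim\mathcal Z\le k+1$, and let $\Omega$ be a convex set with an inner point. Let $T$ be $C$-pseudomonotone and $k$-continuous, with compact convex values. Then for every Minty point $\widehat x$ and every $\varepsilon>0$, the problem GVVI$(T,\Omega)$ has a solution $(x,y)$ with $\|x-\widehat x\|<\varepsilon$.*

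The fixed point step in the proof is the one familiar from the Gale–Nikaido–Debreu lemma [6]. The sign condition of that lemma is needed only on the boundary of $\Phi$, and Lemma 2.2 deals with the interior.

*Proof* Translate so that $\widehat x=0$, and put $m=\dim\mathcal Z$. We may assume that $T(0)\cap\Omega^*(C,0)=\emptyset$, since otherwise there is nothing to prove.

The set $\Phi$ is homeomorphic to an $(m-1)$-simplex, so it has topological triangulations of arbitrarily small mesh. By Lemma 2.1, we can choose one, together with a point $z_p$ for each vertex $p$, such that $z_p\in N_\varphi(0)$ for all $\varphi$ in the star of $p$. Barycentric interpolation gives a continuous mapping $z:\Phi\to\Omega^\circ$ with $z(\varphi)\in N_\varphi(0)$.

The image $z(\Phi)$ is a finite union of convex hulls of at most $m$ points. The image of the relative boundary $\partial\Phi$ is a finite union of convex hulls of at most $m-1$ points. Since $z$ has finite-dimensional range, the set

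$$U=\{y\in L(X,\mathcal Z):\varphi(\langle y,z(\varphi)\rangle)<0\text{ for all }\varphi\in\Phi\}$$

is an open neighborhood of $T(0)$.

The segments from $0$ to $z(\partial\Phi)$ fill finitely many convex hulls of at most $m\le k+1$ points. By $k$-continuity, for all sufficiently small $t>0$,

$$T(tz(\varphi))\subset U\qquad\text{for all }\varphi\in\partial\Phi.\tag{7}$$

For such $t$, define

$$F_t(\varphi)=\{\langle y,z(\varphi)\rangle:y\in T(tz(\varphi))\}.$$

Again by $k$-continuity, $F_t$ is upper semicontinuous. Its values are compact and convex, and they lie in one compact convex set $Q\subset\mathcal Z$. Apply Kakutani's theorem on $\Phi\times Q$ to

$$(\varphi,v)\longmapsto\Big(\operatorname*{argmax}_{\psi\in\Phi}\psi(v)\Big)\times F_t(\varphi).$$

We obtain $\varphi_t\in\Phi$ and $v_t\in F_t(\varphi_t)$ with $\varphi_t(v_t)=\max_{\psi\in\Phi}\psi(v_t)$.

Because $0$ is a Minty point, $v_t\notin-\operatorname{int}C$, so this maximum is nonnegative. By (7), $\varphi_t\notin\partial\Phi$. An affine function with a maximum at a relative interior point is constant, and hence $v_t\in C$. We have found

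$$x_t=tz(\varphi_t)\quad\text{and}\quad y_t\in T(x_t)\quad\text{with}\quad\langle y_t,z(\varphi_t)\rangle\in C.$$

Clearly $x_t\to0$. We claim that $(x_t,y_t)$ is a solution for all sufficiently small $t$.

Suppose this fails along a sequence $t_j\to0$. Passing to a subsequence, we may assume that $\varphi_j:=\varphi_{t_j}$ converges to some $\varphi$. By hemicontinuity, there is $s\in(0,1]$ with $T(sz(\varphi))\subset U$. Since $T$ is upper semicontinuous on $sz(\Phi)$, we have $T(sz(\varphi_j))\subset U$ for large $j$.

For $t_j<s$, apply Lemma 2.2 to the pair $(x_{t_j},y_{t_j})$ and the inner point $sz(\varphi_j)$. It gives $w\in T(sz(\varphi_j))$ with $\langle w,z(\varphi_j)\rangle\in C$. Such a $w$ is not in $U$, a contradiction. □

**Corollary 4.2** *Let $\mathbb K$ be a closed convex cone with an inner point in a reflexive Banach space. Let $k\geq 1$ and $\dim\mathcal Z\le k+1$. Then every $C$-pseudomonotone, $k$-continuous mapping on $\mathbb K$ with compact convex values is $C$-EFE acceptable.*

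*Proof* A small positive multiple of an inner point of $\mathbb K$ is an inner point of the weakly compact set $\mathbb K_r$. Apply (B), Theorem 4.1 and (A), in this order. □

## 5 Semialgebraic mappings

With three or more criteria, Theorem 3.1 shows that a Minty point of a hemicontinuous mapping need not lead to a solution, even for semialgebraic data. For such data, a global argument still gives solvability on compact sets.

**Theorem 5.1** *Let $X$ and $\mathcal Z$ be finite-dimensional, and let $\Omega$ be nonempty, compact and convex. Let $T$ be $C$-pseudomonotone and regularly hemicontinuous, with compact convex values. If $C$ and $\mathcal G_T$ are semialgebraic, then GVVI$(T,\Omega)$ has a solution.*

Semialgebraic geometry was applied to the structure of solution sets of polynomial vector variational inequalities in [9]. Here we use integration with respect to the Euler characteristic [12]. Let $\chi$ be the additive Euler characteristic of semialgebraic sets, which takes the value $(-1)^j$ on an open $j$-cell. We need two facts; see [7, Chapter 4] and [12].

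(a) If every fiber of a semialgebraic mapping $A\to B$ has characteristic $c$, then $\chi(A)=c\,\chi(B)$. The set $A$ need not be locally closed.

(b) On locally closed semialgebraic sets, $\chi$ is the Euler characteristic of cohomology with compact supports. It therefore equals $0$ on a half-open interval and $1$ on a nonempty compact convex set. By Poincaré duality, it equals $(-1)^n$ on a contractible open subset of $\mathbb R^n$.

*Proof of Theorem 5.1* Suppose that there is no solution. Then $n=\dim\Omega\ge1$. We compute in two ways the characteristic of the semialgebraic set

$$\mathcal N=\{(x,z)\in\Omega\times\Omega^\circ:\langle y,z-x\rangle\notin C\text{ for all }y\in T(x)\}.$$

First fix $x$, and let $N(x)=\{z:(x,z)\in\mathcal N\}$. Strict separation of the compact convex set $\{\langle y,z-x\rangle:y\in T(x)\}$ from $C$ shows that

$$N(x)=\bigcup_{\varphi\in\Phi}N_\varphi(x).$$

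Each $N_\varphi(x)$ is open in the affine hull of $\Omega$. The relation $z\in N_\varphi(x)$ is convex in $z$ and in $\varphi$ separately. Hence Lemma 2.1 and partitions of unity give continuous mappings $\alpha:\Phi\to N(x)$ and $\beta:N(x)\to\Phi$ with

$$\alpha(\varphi)\in N_\varphi(x),\qquad z\in N_{\beta(z)}(x).$$

The segment from $z$ to $\alpha(\beta(z))$ lies in $N_{\beta(z)}(x)$. Thus the identity of $N(x)$ is homotopic to a mapping that factors through the convex set $\Phi$, and $N(x)$ is contractible. By (a) and (b),

$$\chi(\mathcal N)=(-1)^n\chi(\Omega)=(-1)^n.\tag{8}$$

Next, note that $x\ne z$ on $\mathcal N$, because $0\in C$. Fix a Euclidean norm $|\cdot|$ on $X$, and consider the mapping

$$(x,z)\longmapsto\Big(z,\frac{z-x}{|z-x|}\Big)$$

from $\mathcal N$ onto its image. For $(z,d)$ in this image, put $s_0=\max\{s:z-sd\in\Omega\}>0$ and

$$J=\{s\in(0,s_0]:\langle y,d\rangle\in C\text{ for some }y\in T(z-sd)\}.$$

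The fiber over $(z,d)$ is an affine copy of $(0,s_0]\setminus J$.

If $s\in J$ and $0<s'<s$, then $z-s'd\in\Omega^\circ$, and Lemma 2.2 gives $s'\in J$. If $J\ne\emptyset$ and $s_1=\sup J$, regular hemicontinuity on the segment from $z-s_1d$ to $z$ gives $s_1\in J$. So $J$ is either empty or equal to $(0,s_1]$.

Every fiber is therefore a half-open interval. By (a) and (b), $\chi(\mathcal N)=0$, which contradicts (8). □

Applying Theorem 5.1 to each $\mathbb K_r$ and then using (A), we obtain a second corrected form of [3, Theorem 4.5].

**Corollary 5.2** *Let $X$ and $\mathcal Z$ be finite-dimensional. Let $T$ be a $C$-pseudomonotone, regularly hemicontinuous mapping with compact convex values on a closed convex cone. If $C$, $\mathcal G_T$ and the norm of $X$ are semialgebraic, then $T$ is $C$-EFE acceptable.*

We close by comparing these results with Sect. 4 of [3]. Theorem 4.4 of that paper cannot be repaired by adding convexity of the values, $C$-pseudomonotonicity and semialgebraicity: Theorem 3.1 gives a counterexample already with $\mathbb K=C=\mathbb R^3_+$. Its Theorem 4.5 fails for star-shaped values, and holds for convex values in the situations of Corollaries 4.2 and 5.2. We have not decided whether it holds for all convex-valued mappings. By Corollary 5.2, no counterexample can have finite-dimensional semialgebraic data.
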